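\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand*{\E}[1]{\mathsf{E}\left\{#1\right\}}
\newcommand*{\p}[1]{\mathsf{p}\left\{#1\right\}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\st}[1]{\medskip\noindent\textit{#1}}

\title{On the Stability Horizon of Multiagent Nonlinear Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system that a fusion centre can track can also be tracked over any strongly connected network, with one exchange of estimates per sample. This article shows that the statement fails for nonlinear systems whose sensor models are known only locally, and finds the exact threshold at which it fails. Suppose that prediction errors grow by at most a factor $a$ per sample, that $\gamma_{i,j}$ bounds the effect of an error in agent $j$'s part of the state on agent $i$'s estimate of its own part, and that agent $i$ is $\ell_{j,i}$ hops from agent $j$. If the matrix $[\gamma_{i,j}^{2}a^{2\ell_{j,i}}]$ has spectral radius below one, messages of $O(d)$ bits keep the mean square error bounded, where $d$ is the state dimension. If it is above one and $d$ is large, \emph{every} algorithm with messages of at most $e^{cd}$ bits diverges on some smooth system with Gaussian noise that a fusion centre can track. For a general centralised filter contracting at rate $\rho$, on an undirected network of diameter $D$, the threshold is $\rho a^{D-1}=1$. In both cases, the best achievable rate of divergence is determined.
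\end{abstract}

\noindent\textbf{Index Terms:} Multiagent systems, nonlinear dynamics, distributed filtering, federated learning, communication complexity.

\section{Introduction}

Estimation theory began with a single processor that has access to every sensor. Its extension to networks has been guided by the expectation that agents who talk only to their neighbours can do what that processor does~\cite{Sayed}. For linear systems, the expectation is correct as far as stability is concerned: joint detectability and strong connectivity suffice, however unstable the signal and however wide the network~\cite{ParkMartins,MitraSundaram}. Finite ``tracking capacities'' have been derived~\cite{KhanJadbabaie,DasMoura}, but these are limits of particular update rules. For nonlinear systems, the consensus extended Kalman filter is stable under collective observability, provided that the initial error and the noise are small~\cite{BattistelliChisci}.

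Talebi and Mandic~\cite{TalebiMandic} start from a convergent centralised nonlinear filter and ask when its distributed counterpart stays close to it. They give sufficient conditions for a diffusion recursion. They read the last of these as saying that whatever an agent cannot learn alone must be available within $k$ hops, for some $k$ set by the dynamics. Their analysis leaves open what $k$ is, and whether such a horizon belongs to the problem or only to the recursion. The linear theory suggests the latter.

This article proves that the horizon belongs to the problem, and computes it. The converse results allow any algorithm, with unlimited memory, computation, and randomness. The main result, \textit{Theorem}~2, is a spectral radius test which combines the dynamics, the information available to each agent, and the distances in the network. As the test is crossed, the message length needed for a bounded error jumps from $O(d)$ to $e^{\Theta(d)}$ bits.

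The closest lower bounds are of three kinds. Data-rate theorems~\cite{NairEvans} hold for all algorithms, but ask only for a number of bits linear in $d$. Round lower bounds in distributed optimisation~\cite{ArjevaniShamir,Scaman} split a chain of dependent coordinates between agents, an idea also used here; these multi-round bounds concern static problems and restricted algorithms. Pointer chasing gives unrestricted bounds for discrete problems~\cite{NisanWigderson,Nanongkai}, and the communication cost of fixed points is studied in~\cite{RoughgardenWeinstein}. However, one chain of pointers follows one feedback loop, whereas the spectral radius adds up all loops. The main technical step, \textit{Lemma}~2, therefore treats many interlocking chains, with correlated inputs and over unbounded time. Its step-by-step comparison of transcripts is in the spirit of~\cite{ChenGrossman}. The achievability proofs combine known tools, namely asynchronous iteration~\cite{Baudet}, max-plus scheduling~\cite{Baccelli}, and zooming quantisers~\cite{BrockettLiberzon,NairEvans}.

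\medskip
\noindent\textbf{\textit{Nomenclature}}: The following symbols are used throughout.

\smallskip
\begin{tabular}{ll}
$\mathcal{N}$, $N$ & the agents and their number\\
$\cS\subseteq\mathcal{N}$ & the agents that have a sensor, $|\cS|\geq2$\\
$\ell_{j,i}$ & length of a shortest directed path from agent $j$ to agent $i$\\
$d$, $B$ & state dimension and number of bits per message\\
$\f^{k}$ & $k$-fold composition of $\f$\\
$\|\cdot\|$ & Euclidean norm, or the operator norm it induces\\
$\E{\cdot}$, $\p{\cdot}$ & expectation and spectral radius
\end{tabular}

\subsection{Problem Formulation}

A signal $\x_{n}\in\mathbb{R}^{d}$ is to be tracked from observations $\y_{i,n}$, where for $n\geq0$
\begin{equation}
\x_{n+1}=\f(\x_{n})+\vv_{n},\qquad \y_{i,n}=\h_{i}(\x_{n})+\w_{i,n}\quad(i\in\cS).
\label{eq:model}
\end{equation}
The observation noises at time $n$ are stacked into $\w_{n}$.

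\hd{Assumption~1} There are constants $a\geq1$, $K\geq1$, and $\sigma>0$ such that $\|\x_{0}\|\leq1$, $\E{\|\vv_{n}\|^{4}}\leq\sigma^{4}$, $\E{\|\w_{n}\|^{4}}\leq\sigma^{4}$, each $\h_{i}$ is $K$-Lipschitz, and each $\f^{k}$ is $Ka^{k}$-Lipschitz.

\medskip
A system is called \emph{smooth Gaussian} if $\f$ and all $\h_{i}$ have bounded derivatives of every positive order, $\x_{0}$ is deterministic, and the noises are mutually independent, zero-mean, white, and Gaussian, with positive definite covariances.

\subsection{From Centralised to Federated Filtering}

Two ways of stating that a fusion centre can track the signal are considered. In the first, the centre adds up corrections computed by the agents, so that
\begin{equation}
\z_{n}=\f(\z_{n-1})+\sum_{i\in\cS}\mathbf{G}_{i,n}\Big(\y_{i,n}-\h_{i}\big(\f(\z_{n-1})\big)\Big)+\boldsymbol{\xi}_{n}.
\label{eq:central}
\end{equation}
The gain $\mathbf{G}_{i,n}$ may depend on $\f(\z_{n-1})$ and $\y_{i,n}$, while $\boldsymbol{\xi}_{n}$ stands for rounding errors.

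\hd{Assumption~2} The gains satisfy $\|\mathbf{G}_{i,n}\|\leq K$. Moreover, there is $\rho\in(0,1)$ such that, for all $n$, $r$, $\x_{n}$, $\z_{n}$, and all values of the disturbances,
\begin{equation}
\|\x_{n+r}-\z_{n+r}\|\leq K\rho^{r}\|\x_{n}-\z_{n}\|+K^{r}\sum_{t=n+1}^{n+r}\big(\|\vv_{t-1}\|+\|\w_{t}\|+\|\boldsymbol{\xi}_{t}\|\big).
\label{eq:iss}
\end{equation}

This is a global and pathwise form of the centralised hypothesis in~\cite{TalebiMandic}. The second description quantifies the scenario of~\cite{TalebiMandic} in which each agent can correct only some elements of the state.

\hd{Assumption~3} The state is divided into blocks $\x^{i}$, $i\in\cS$, of equal dimension. Agent $i$ has a local estimator $\U_{i}$ such that, for all $\x$, $\z$, and $\w$,
\begin{equation}
\big\|\U_{i}\big(\z,\h_{i}(\x)+\w\big)-\x^{i}\big\|\leq\Big(\sum_{j\in\cS}\gamma_{i,j}^{2}\|\z^{j}-\x^{j}\|^{2}\Big)^{1/2}+K\|\w\|
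\label{eq:local}
\end{equation}
where $\gamma_{i,j}\geq0$, $\gamma_{i,i}=0$, and $\p{[\gamma_{i,j}^{2}]}<1$.

\medskip
For example, an agent may see its block through nonlinear cross-talk from the other blocks, $\h_{i}(\x)=\x^{i}-\alpha_{i}(\x)$, and use $\U_{i}(\z,\y)=\y+\alpha_{i}(\z)$. Under \textit{Assumption}~3, a fusion centre keeps its mean square error (MSE) bounded by iterating $\z\leftarrow(\U_{i}(\z,\y_{i,n}))_{i\in\cS}$ a sufficiently large, fixed number of times per sample.

\subsection{From Federated to Distributed Filtering}

The centre is now removed, and no update rule is prescribed in its place.

\hd{Assumption~4} The agents form a fixed, strongly connected directed graph. The graph, $\cS$, $\f$, and the constants above are known to all. The map $\h_{i}$, and the gains or local estimator that go with it, are known only to agent $i$. At each time $n$, every agent outputs an estimate $\hat{\x}_{i,n}$ and broadcasts $B$ bits to its out-neighbours. Both may be any measurable functions of its own model, its observations up to time $n$, the messages sent to it before time $n$, and private or shared random coins.

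\medskip
Such a rule is called a \emph{$B$-bit protocol}. Its errors are $\boldsymbol{\epsilon}_{i,n}=\x_{n}-\hat{\x}_{i,n}$.

\section{The Stability Horizon}

Since the centralised MSE is bounded, the mean square discrepancy between distributed and centralised estimates is bounded exactly when the distributed MSE is. A protocol is said to \emph{attain the rate} $\lambda$ on a class of systems if, for every system in the class,
\begin{equation}
\forall i\in\mathcal{N},\ \forall n:\qquad\E{\|\boldsymbol{\epsilon}_{i,n}\|^{2}}\leq C\big((1+\sigma^{2})\lambda^{2n}+\sigma^{2}\big).
\label{eq:rate}
\end{equation}
For $\lambda<1$, this is exponential boundedness in mean square. Here and below, $C$ and $c$ denote positive constants that may depend on the graph, the constants in the assumptions, and $\lambda$, but not on $d$ or $n$. A number $\lambda_{*}$ is the \emph{sharp rate} of a class if both of the following hold.
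\begin{itemize}
\item[(A)] Every $\lambda>\lambda_{*}$ is attained by a $Cd$-bit protocol.
\item[(B)] Let $1<\lambda<\lambda_{*}$, and let $K\geq K_{0}$, where $K_{0}$ depends on neither $\lambda$ nor $d$. There is $c>0$ such that, for all large $d$ and every protocol with $B\leq e^{cd}$, the class contains a smooth Gaussian system for which
\[
\limsup_{n\to\infty}\ \lambda^{-2n}\,\E{\min_{i\in\mathcal{N}}\|\boldsymbol{\epsilon}_{i,n}\|^{2}}=\infty.
\]
This remains true if the agents are told $\x_{0}$ and the noise covariances.
\end{itemize}

\subsection{The Case of a General Federated Filter}

Define the \emph{loop distance} of the network as
\begin{equation}
D=\max\ \frac{\ell_{i_{1},i_{2}}+\ell_{i_{2},i_{3}}+\cdots+\ell_{i_{P},i_{1}}}{P}
\label{eq:D}
\end{equation}
with the maximum taken over $P\geq2$ and distinct $i_{1},\ldots,i_{P}\in\cS$. On an undirected graph, $D$ is the largest distance between two sensors.

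\hd{Theorem~1} The sharp rate of the class defined by \textit{Assumptions}~1, 2, and~4 is
\[
\lambda_{*}=\rho^{1/D}a^{1-1/D}.
\]
In particular, short messages guarantee a bounded MSE if $\rho a^{D-1}<1$, and messages of subexponential length cannot do so if $\rho a^{D-1}>1$.

\smallskip
\noindent\textit{Proof of Theorem~1:} Part (A) is proved in SM-2 and part (B) in SM-6 of the Supplementary Material.

\hd{Remark~1} For $a>1$, the horizon is therefore $1+\ln(1/\rho)/\ln a$ hops. In effect, a network can apply one centralised correction every $D$ samples and must predict through the remaining ones. No form of pipelining or coding improves on this in the worst case. When $a=1$, as in learning a fixed parameter, there is no horizon.

\subsection{The Case of Partial Information}

When it is known which agent depends on which, a finer answer is available. Let
\[
\Gam(s)=\big[\gamma_{i,j}^{2}\,s^{2\ell_{j,i}}\big]_{i,j\in\cS}.
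\]
If the dependencies $\gamma_{i,j}>0$ contain a cycle, then $\p{\Gam(s)}$ increases continuously and strictly from $0$ to $\infty$ with $s$. Otherwise, it vanishes.

\hd{Theorem~2} The sharp rate of the class defined by \textit{Assumptions}~1, 3, and~4 is the solution of
\[
\p{\Gam(a/\lambda_{*})}=1
\]
with $\lambda_{*}=0$ if there is no cycle. In particular, short messages guarantee a bounded MSE if $\p{\Gam(a)}<1$, and messages of subexponential length cannot do so if $\p{\Gam(a)}>1$.

\smallskip
\noindent\textit{Proof of Theorem~2:} Part (A) is proved in SM-2, and part (B) in SM-4 and SM-5.

\hd{Remark~2} The theorem makes the $k$-hop reading of~\cite{TalebiMandic} precise, and amends it in two ways. First, distance alone is harmless. An agent may rely on a source arbitrarily far away, as long as that source does not rely on it in return, directly or through others. Second, feedback loops act jointly, so that a network can fail although each of its loops would be stable in isolation.

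\subsection{The Cost of Passing the Horizon}

The next result shows that the limit on message length, the privacy of the sensor models, and the nonlinearity are each needed for (B).

\hd{Theorem~3} On any strongly connected graph, every $\lambda>\rho$ is attained in the setting of \textit{Theorem}~1, and every $\lambda>0$ in the setting of \textit{Theorem}~2,
\begin{itemize}
\item[(i)] with $e^{Cd}$ bits;
\item[(ii)] with $Cd$ bits, if all sensor models, gains, and local estimators are known to all agents;
\item[(iii)] with $Cd^{2}\ln(2d)$ bits, if the $\h_{i}$ are linear and the gains depend only on time, or, respectively, if the $\U_{i}$ are affine.
\end{itemize}
Hence, when $\lambda_{*}>1$ and $K\geq K_{0}$, the least $B$ that guarantees a bounded MSE on either class is $e^{\Theta(d)}$.

\smallskip
\noindent\textit{Proof of Theorem~3:} Given in SM-3.

\hd{Remark~3} Statement (B) concerns the worst system in a class, in high dimension. A particular system beyond the horizon may still be trackable, and boundedness at $\lambda_{*}=1$ is not decided here. There is no conflict with local results such as~\cite{BattistelliChisci}, because the observation noise in SM-5 is large compared with the scale on which the maps are nearly linear.

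\section{Numerical Example}

The figures below are evaluations of the theorems; no simulation is involved.

\subsection{Two Coupled Sensors}

Let two sensors be $k$ hops apart on an undirected graph, with $\gamma_{1,2}=\gamma_{2,1}=1/2$ and $a=1.05$. A fusion centre contracts errors by $0.525$ per sample, whereas $\lambda_{*}=1.05\times2^{-1/k}$. This is $0.9993$ for $k=14$ and $1.0026$ for $k=15$. The fifteenth hop thus raises the required message length from linear to exponential in $d$. If $\gamma_{1,2}$ is set to zero, every $k$ is admissible.

\subsection{Failure Without an Unstable Loop}

Let $P\geq3$ sensors be joined through one relay, so that all distances between them equal two. Take $a=3/2$ and $\gamma_{i,j}^{2}=1/(4(P-1))$ for $i\neq j$. A fusion centre contracts errors by $3/4$ per sample. Every nonzero entry of $\Gam(a)$ equals $81/(64(P-1))<1$, so each single loop passes the test. Nevertheless, $\p{\Gam(a)}=81/64$ and $\lambda_{*}=3/(2\sqrt{2})>1$.

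\section{Conclusion}

Centralised and distributed filtering have different stability conditions once the sensors are nonlinear and their models remain local. The difference has been determined exactly, over all protocols with messages of subexponential length: each dependency between two agents must be weighted by the growth of the error during the time a message takes to travel between them. The critical case, and the size of the horizon in low dimension, remain open.

\section*{Supplementary Material}

Two classical results are used, besides the Perron--Frobenius theorem. The Azuma--Hoeffding inequality~\cite{McDiarmid} states that if $F-\E{F}$ is a sum of martingale differences bounded in modulus by constants $c_{k}$, then $\E{e^{s(F-\E{F})}}\leq\exp(s^{2}\sum_{k}c_{k}^{2}/2)$. Kirszbraun's theorem~\cite{Kirszbraun} states that an $L$-Lipschitz map from a subset of one Euclidean space into another has an $L$-Lipschitz extension to the whole space.

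\subsection*{SM-1: Transmission with a Fixed Number of Bits}

Time is cut into epochs of $T$ steps, numbered $0,\ldots,T-1$. At the first instant $n_{0}$ of an epoch, all agents hold the same estimate $\z$ of $\x_{n_{0}}$, and at step $t$ they output $\f^{t}(\z)$. Put
\[
e=\|\x_{n_{0}}-\z\|,\qquad\nu=\sum_{n=n_{0}}^{n_{0}+T}\big(\|\vv_{n}\|+\|\w_{n}\|\big).
\]
By telescoping, \textit{Assumption}~1 gives, for $n_{0}\leq n\leq n+k\leq n_{0}+T$ and any $\z'$,
\begin{equation}
\|\x_{n+k}-\f^{k}(\z')\|\leq Ka^{k}\big(\|\x_{n}-\z'\|+\nu\big).
\label{eq:predict}
\end{equation}

A packet that agent $i$ \emph{floods} at step $t$ is received, and forwarded, by agent $j$ at step $t+\ell_{i,j}$. A \emph{scheme with gain $\kappa>0$} is a fixed schedule on which agents compute and flood vectors of dimension at most $d$, at most one per agent and step, and none after step $T-N$. It must have two properties, for some $A\geq Ka^{T}$ independent of $d$, whenever each vector is altered by at most $\eta$ before being flooded:
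\begin{itemize}
\item[(a)] each computed vector has norm at most $A(e+\nu+\eta)$;
\item[(b)] from the flooded vectors, all agents form the same $\z'$, and $\|\x_{n_{0}+T}-\z'\|\leq\kappa e+A(\nu+\eta)$.
\end{itemize}

\hd{Lemma~1} If there is a scheme with $8\kappa\leq\lambda^{T}$, then a $Cd$-bit protocol attains the rate $\lambda$.

\st{Proof of Lemma~1:} Set $\Lambda=\max\{1,A^{2}/\kappa\}$, $\zeta=\kappa/\Lambda$, and $\varepsilon=\min\{1,\kappa\sqrt{\zeta}/A\}$. The agents also keep a common scale $s\geq\sigma$. Initially, $\z=\mathbf{0}$ and $s=\max\{1,\sigma\}$.

A vector of norm at most $2As$ is rounded to an $\varepsilon s$-net of that ball. Such a net needs at most $(1+4A/\varepsilon)^{d}$ points, and a message carries at most $N$ packets, so $Cd$ bits suffice. A larger vector, or one that cannot be computed for lack of an input, is replaced by an overflow symbol. By the end of the epoch, all agents know whether an overflow occurred. If not, they adopt $\z'$ from (b) and $s'=\max\{\kappa s,\sigma\}$. Otherwise, they adopt $\z'=\f^{T}(\z)$ and $s'=\Lambda s$.

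Let $V=\zeta s+e^{2}/s$, and let primes denote values in the next epoch. Without overflow, (b) gives
\[
V'\leq\zeta\kappa s+\zeta\sigma+\frac{3\kappa e^{2}}{s}+\frac{3A^{2}\varepsilon^{2}s}{\kappa}+\frac{3A^{2}\nu^{2}}{\sigma}\leq4\kappa V+C\Big(\sigma+\frac{\nu^{2}}{\sigma}\Big).
\]
With overflow, (a) applied to the first overflowing vector shows that $s<e+\nu$, and \eqref{eq:predict} shows that $e'\leq A(e+\nu)$. Hence,
\[
V'\leq\Big(\zeta\Lambda+\frac{A^{2}}{\Lambda}\Big)\frac{(e+\nu)^{2}}{s}\leq4\kappa V+\frac{4\kappa\nu^{2}}{\sigma}.
\]
Since $\E{\nu^{4}}\leq C\sigma^{4}$, Minkowski's inequality yields $\E{V'^{2}}^{1/2}\leq\frac12\lambda^{T}\E{V^{2}}^{1/2}+C\sigma$. Iterating, and using $e\leq V/(2\sqrt{\zeta})$ and \eqref{eq:predict}, gives \eqref{eq:rate}.\hfill$\square$

\subsection*{SM-2: Proof of Part (A) of Theorems~1 and~2}

\st{Theorem~1.} Give a move from $i\in\cS$ to $j\in\cS$ the weight $\ell_{i,j}-D$. By \eqref{eq:D}, no cycle has positive weight. Let $\tau_{j}$ be one plus the largest weight of a walk ending at $j$, the empty walk included. Then $1\leq\tau_{j}<\infty$ and $\tau_{j}+D\geq\tau_{i}+\ell_{i,j}$. Therefore, the steps $t_{i,k}=\lceil kD+\tau_{i}\rceil$ satisfy
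\[
t_{i,k}\geq k+1,\qquad t_{i,k+1}>t_{i,k},\qquad t_{j,k+1}\geq t_{i,k}+\ell_{i,j}.
\]
The agents carry out $r$ updates of \eqref{eq:central}, starting from $\z_{n_{0}}=\z$. At step $t_{i,k}$, for $0\leq k<r$, agent $i$ has received all corrections with smaller index. It thus knows $\z_{n_{0}+k}$, and it floods its correction for sample $n_{0}+k+1$. Take $T=\lceil rD+\max_{i}\tau_{i}\rceil+N$ and $\z'=\f^{T-r}(\z_{n_{0}+r})$.

The alterations enter \eqref{eq:central} as $\|\boldsymbol{\xi}_{n}\|\leq N\eta$. Property (a) follows from \eqref{eq:iss} and the bounds on $\mathbf{G}_{i,n}$, $\h_{i}$, and $\f$. Property (b) follows from \eqref{eq:iss} and \eqref{eq:predict}, with $\kappa=K^{2}\rho^{r}a^{T-r}$. As $T-rD$ is bounded, $\kappa^{1/T}\to\lambda_{*}$ when $r\to\infty$, and \textit{Lemma}~1 applies for large $r$.

\st{Theorem~2.} Since $\p{\Gam(1)}<1$, one has $\lambda_{*}<a$. Choose $q<1$ with $\lambda_{*}<aq<\lambda$. Then $\p{\Gam(1/q)}<1$, and $\boldsymbol{\chi}=\sum_{k\geq0}\Gam(1/q)^{k}\mathbf{1}$ satisfies $\chi_{i}\geq1$ and $\Gam(1/q)\boldsymbol{\chi}\leq\boldsymbol{\chi}$ entrywise.

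Put $\z^{j}_{t}=\z^{j}$ for $t<0$. At step $t=0,\ldots,r$, agent $i$ applies $\U_{i}(\cdot,\y_{i,n_{0}})$ to the vector with blocks $\z^{j}_{t-\ell_{j,i}}$ for $j\neq i$, and $\z^{i}$ for $j=i$. It floods the difference between the result and $\z^{i}$. Let $\z^{i}_{t}$ be $\z^{i}$ plus the altered difference, and let $e_{i,t}=\|\z^{i}_{t}-\x^{i}_{n_{0}}\|$. From \eqref{eq:local},
\[
e_{i,t}\leq\Big(\sum_{j}\gamma_{i,j}^{2}e_{j,t-\ell_{j,i}}^{2}\Big)^{1/2}+K\nu+\eta.
\]
For $t<0$, one has $e_{i,t}\leq\sqrt{\chi_{i}}q^{t}e$. Induction and the triangle inequality then give $e_{i,t}\leq\sqrt{\chi_{i}}q^{t}e+C_{t}(\nu+\eta)$ for all $t$, which implies (a). With $T=r+N$ and $\z'=\f^{T}\big((\z^{i}_{r})_{i\in\cS}\big)$, property (b) holds with $\kappa=Ka^{T}(\sum_{i}\chi_{i})^{1/2}q^{r}$. Since $\kappa^{1/T}\to aq<\lambda$, \textit{Lemma}~1 applies for large $r$.\hfill$\square$

\subsection*{SM-3: Proof of Theorem~3}

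(i) Once rounded as in \textit{Lemma}~1, all packets of one epoch of either scheme in SM-2 occupy $Cd$ bits in total. An agent's replies to every possible sequence of earlier packets therefore form a table of $e^{Cd}$ bits. Each agent floods this table as soon as it has the samples involved, and every agent then replays the whole exchange by itself. In the first scheme, this allows $T=r+N$ and $\kappa=K^{2}\rho^{r}a^{N}$. The second scheme uses only sample $n_{0}$, which allows $T=N$ and $\kappa=Ka^{N}(\sum_{i}\chi_{i})^{1/2}q^{r}$ for any fixed $q\in(\lambda_{*}/a,1)$. In both cases, $16\kappa\leq\lambda^{T}$ for large $r$, and the proof of \textit{Lemma}~1 applies unchanged. Fix this $r$ and $T$ for the other two parts.

(ii) For each sample $n=n_{0}+t$ that is used, agent $i$ finds a minimiser $\x'$ of $\|\y_{i,n}-\h_{i}(\x')\|+\varepsilon\|\x'-\f^{t}(\z)\|$ and floods $\x'-\f^{t}(\z)$. Comparison with $\x'=\x_{n}$ bounds the minimum by $\nu+\varepsilon Ka^{T}(e+\nu)$, which gives (a). The value of $\h_{i}$ at the altered $\x'$ differs from $\h_{i}(\x_{n})$ by at most $2\nu+\varepsilon Ka^{T}(e+\nu)+K\eta$. Every agent performs the computation of SM-2 by itself, with these values as observations. The gain exceeds that in (i) by at most $C\varepsilon$, so \textit{Lemma}~1 applies for small $\varepsilon$.

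(iii) Each local update is now an affine function of the estimate, whose slope has norm at most $C$. For each sample used, the agent floods its correction at the point $\f^{t}(\z)$. It attaches the slope, rounded to within $\varepsilon$ in operator norm, which takes $O(d^{2}\ln(2d/\varepsilon))$ bits. Every agent again performs the computation by itself. All iterates lie within $C(e+\nu+\eta)$ of the corresponding points $\f^{t}(\z)$, so the gain exceeds that in (i) by at most $C\varepsilon$, and the proof of \textit{Lemma}~1 applies.

The last statement of the theorem combines (i) with (B).\hfill$\square$

\subsection*{SM-4: A Guessing Game on the Network}

Let $\cS'\subseteq\cS$ be a set of at least two agents on which $[\gamma_{i,j}]$ is irreducible. Fix integers $R\geq1$ and $M\geq2$. Form a directed graph whose \emph{nodes} are the pairs $(i,t)$ with $i\in\cS'$ and $0\leq t\leq R+N$, together with one dummy node. Its arcs are as follows.
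\begin{itemize}
\item If $t<N$, node $(i,t)$ has one incoming arc, from the dummy.
\item If $t\geq N$, it has one incoming arc from $(j,t-\ell_{j,i})$ for each $j\in\cS'$ with $\gamma_{i,j}>0$.
\end{itemize}
Agent $i$ \emph{owns} the arcs into the nodes $(i,t)$. Its \emph{star} $t$ consists of $(i,t)$ and the non-dummy tails of the arcs into that node. The stars of one agent are disjoint.

A \emph{word} $\omega$ assigns a letter in $\mathbb{Z}_{M}$ to each node, and $0$ to the dummy. Write $\omega^{i}$ for its letters at the nodes $(i,\cdot)$. A \emph{card} of agent $i$ lists a permutation $\mathrm{P}_{e}$ of $\mathbb{Z}_{M}$ for each arc $e$ that the agent owns. The card \emph{fits} $\omega$ if each $\mathrm{P}_{e}$ maps the letter at the tail of $e$ to the letter at its head. A \emph{deck} $\cT_{i}$ contains one card for each \emph{address}, that is, for each finite sequence $(\omega_{1}^{i},\ldots,\omega_{k}^{i})$ with $k\geq0$.

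The law $\PP$ is defined as follows. Words $\omega_{1},\omega_{2},\ldots$ are independent and uniform. Given these, all cards are independent and uniform, except that the card of $\cT_{i}$ at address $(\omega_{1}^{i},\ldots,\omega_{k-1}^{i})$ is conditioned to fit $\omega_{k}$. Agent $i\in\cS'$ receives $\cT_{i}$ at time $0$. The agents communicate as in \textit{Assumption}~4 and try to guess the words.

\hd{Lemma~2} Fix $R$ and $\varepsilon\in(0,1)$, and put $k(n)=\lceil(1+\varepsilon)(\lfloor n/R\rfloor+1)\rceil$. If $M$ is large enough and $B\leq M^{1/6}$, then for every protocol and every $n$, with probability at least $1/2$ no agent's guess of $(\omega_{1},\ldots,\omega_{k(n)})$ at time $n$ is correct.

\st{Proof of Lemma~2:} Constants in this proof depend only on $N$ and $R$. Condition on all coins of the protocol, so that agents without a deck act deterministically. The plan is to disclose words to all agents, at a rate of about one every $R$ steps, in such a way that the undisclosed part of the game keeps a density of at most two with respect to $\PP$.

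Two facts are used repeatedly.
\begin{itemize}
\item[(F1)] Every card of agent $i$ fits the same number of words, since in each star $t\geq N$ the head letter is free and determines the tail letters. Thus, under $\PP$, a single deck is uniform. Given $\cT_{i}$ and $\omega_{1},\ldots,\omega_{k-1}$, the word $\omega_{k}$ is uniform among those that the relevant card fits.
\item[(F2)] Let $\cT_{i}'$ be the subdeck at the addresses beginning with $\omega_{1}^{i}$. Then $(\omega_{2},\omega_{3},\ldots;(\cT_{i}')_{i})$ has law $\PP$ and is independent of $\omega_{1}$. Given all words and these subdecks, the remaining cards of different agents are independent, and those of agent $i$ have a law that depends only on the letters of $\omega_{1}$ in its stars.
\end{itemize}

\st{Step 1: States.} A \emph{state} is a law with density $\prod_{i}g_{i}(\cT_{i})/\mu$ with respect to $\PP$, where $0\leq g_{i}\leq1$. The normalising constant $\mu$ is its \emph{mass}, and the state is \emph{good} if $\mu\geq1/2$. The game starts in the good state $\PP$. Three kinds of disclosure lead from states to states.
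\begin{itemize}
\item \emph{Messages.} Conditioning on a transcript multiplies $g_{i}$ by the probability, given $\cT_{i}$, that agent $i$ sends its part of the transcript when it receives the rest.
\item \emph{A word.} Conditioning on $\omega_{1}$ and passing to the subdecks replaces $g_{i}$ by $\PP[g_{i}\mid\omega_{1},\cT_{i}']$, by (F2). Here $\PP[\cdot]$ denotes expectation under $\PP$.
\item \emph{Trimming at levels $\pi_{i}\in(0,1]$.} Each agent independently passes a test with probability $\min\{1,\pi_{i}/g_{i}(\cT_{i})\}$, and the results are disclosed. If all pass, the new factors $\min\{g_{i},\pi_{i}\}$ are rescaled to $\min\{g_{i}/\pi_{i},1\}$, which leaves the law unchanged and does not decrease the mass. Trimming \emph{succeeds} if all pass and the new state is good.
\end{itemize}
Agents also remember the cards discarded when words were disclosed. By the product form, these memories are conditionally independent given the disclosures and the current words and decks. The law of each depends only on the disclosures and that agent's current deck. They can therefore be treated as private randomness.

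If one of $2^{L}$ outcomes is disclosed, an outcome of mass $\mu'$ before rescaling has probability $\mu'/\mu$. A disclosed word has probability $\mu'/\mu$ times its uniform probability. So disclosing $L$ bits and any number of words gives $\E{1/\mu'}\leq2^{L}/\mu$. With $Z=1+\ln(1/\mu)$, Jensen's inequality then gives, for any event $\mathcal{F}$ of probability $p$,
\begin{equation}
\E{Z'\mathbf{1}_{\mathcal{F}}}\leq p\big(Z+L+\ln(1/p)\big).
\label{eq:size}
\end{equation}

\st{Step 2: One deck says little about later stars.} For $0\leq n<R$, let $Y_{i,n}$ be the letters of $\omega_{1}$ in the stars $t\leq n+N$ of agent $i$. Let $Y_{i,R}$ consist of the letters in all its stars together with $\cT_{i}'$. Suppose that an event $E$ is determined by $\cT_{i}$ and private randomness, and fix a value of $Y_{i,n}$ for which $\PP(E\mid Y_{i,n})\geq\tau$. It is claimed that
\begin{equation}
\PP\left[\,\left|\frac{\PP(E\mid Y_{i,n+1})}{\PP(E\mid Y_{i,n})}-1\right|\ \middle|\ Y_{i,n}\right]\leq\delta:=2\sqrt{\frac{10NR\ln(1/\tau)}{M}}.
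\label{eq:decoy}
\end{equation}

Work conditionally on $Y_{i,n}$. The permutations of the $R-n$ later stars, and all subdecks, are independent and uniform. For a function $\varphi$ with values in $[0,1]$, let $F=\PP[\varphi(Y_{i,R})\mid\cT_{i}]$. By (F1), $F$ is an average over the $M^{R-n}$ choices of the later head letters, and each choice selects a different subdeck. Swapping two values of one permutation changes $F$ by at most $2/M$. Replacing one of the selected subdecks changes it by at most $M^{-(R-n)}$.

Expose the at most $NR$ permutations value by value, and then the subdecks. The squared bounds on the martingale differences sum to at most $4NR/M+1/M\leq5NR/M$. For $s>0$, the inequalities of Jensen and Azuma--Hoeffding give
\[
s\big(\PP[F\mid E]-\PP[F]\big)\leq\ln(1/\tau)+\frac{5NRs^{2}}{2M}.
\]
Optimising over $s$ gives $\PP[F\mid E]-\PP[F]\leq\delta/2$. Since $\PP[\varphi\mid E]=\PP[F\mid E]$, conditioning on $E$ moves the law of $Y_{i,R}$, and hence that of $Y_{i,n+1}$, by at most $\delta/2$ in total variation. By Bayes' rule, this is \eqref{eq:decoy}.

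\st{Step 3: Running $R$ steps from a good state.} Disclose the next $R$ steps of messages and then one word. It is claimed that trimming, at suitable levels, now fails with probability at most $CM^{-5/24}$.

The good state is obtained from $\PP$ by letting each agent draw an acceptance bit, equal to one with probability $g_{i}(\cT_{i})$, and conditioning on all bits being one. This event has probability at least $1/2$. It therefore suffices to prove the claim under $\PP$, with each bit recorded as an undelivered part of the agent's first message.

Number the steps $0,\ldots,R-1$. For a given transcript, let $E_{i,n}$ be the event that agent $i$, when fed the incoming messages of that transcript, produces its outgoing ones up to step $n$. Let $E_{i,-1}$ be the sure event. By (F2), given the words and subdecks, the transcript has probability $\prod_{i}\PP(E_{i,R-1}\mid Y_{i,R})$, provided that it is consistent with the agents that have no deck.

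Compare this with a \emph{causal run}. The words and subdecks have the same law as before, but agent $i\in\cS'$ draws its message at step $n$ with probabilities
\[
\PP(E_{i,n}\mid Y_{i,n})\big/\PP(E_{i,n-1}\mid Y_{i,n})
\]
and arbitrarily if the denominator is zero. Where no denominator vanishes, the ratio of the true probability to the causal one is
\begin{equation}
\prod_{i\in\cS'}\prod_{n=0}^{R-1}\beta_{i,n},\qquad\text{where}\quad\beta_{i,n}=\frac{\PP(E_{i,n}\mid Y_{i,n+1})}{\PP(E_{i,n}\mid Y_{i,n})}.
\label{eq:ratio}
\end{equation}

In the causal run, agent $j$ at step $n'$ consults only letters at nodes $(l,t)$ with $t+\ell_{l,j}\leq n'+N$. Its message can affect agent $i$ by step $n$ only if $n'+\ell_{j,i}\leq n$. By the triangle inequality, all that agent $i$ has sent and received by step $n$ depends only on auxiliary coins and on letters with
\[
t+\ell_{l,i}\leq n+N.
\]
The nodes in its later stars violate this inequality, and the subdecks are never consulted. Thus, given $Y_{i,n}$ and these messages, $Y_{i,n+1}$ has the same conditional law as it has under $\PP$ given $Y_{i,n}$, and \eqref{eq:decoy} applies in the causal run.

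Take $\tau=(2^{B+2}M)^{-R}$, so that $\sqrt{\delta}\leq CM^{-5/24}$, which is below $1/(3N)$ for large $M$. Call the causal run \emph{regular} if each message drawn had conditional probability at least $(2^{B+1}M)^{-1}$ and each $|\beta_{i,n}-1|\leq\sqrt{\delta}$. A given message violates the first requirement with probability at most $1/M$. Until a violation occurs, induction shows that $\PP(E_{i,n}\mid Y_{i,n})\geq(2^{B+2}M)^{-n-1}\geq\tau$. By \eqref{eq:decoy} and Markov's inequality, a given $\beta_{i,n}$ then violates the second requirement with probability at most $\sqrt{\delta}$. So the run is irregular with probability at most $p_{0}=NR(1/M+\sqrt{\delta})$.

Trim at the levels $\pi_{i}=\PP(E_{i,R-1}\mid Y_{i,R-1})$, which are determined by the disclosures. The new factor of agent $i$, divided by $\pi_{i}$, is $\beta_{i,R-1}$. Hence, in a regular run, all agents pass with probability at least $1-N\sqrt{\delta}$. In the causal run, given the transcript and $\omega_{1}$, the subdecks have law $\PP$. If regularity has conditional probability at least $3/4$, the trimmed mass is therefore
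\[
\PP\Big[\prod_{i}\min\{\beta_{i,R-1},1\}\Big]\geq\tfrac34\big(1-N\sqrt{\delta}\big)\geq\tfrac12.
\]
By Markov's inequality, this proviso fails with probability at most $4p_{0}$. Finally, \eqref{eq:ratio} is at least $1-NR\sqrt{\delta}$ on regular runs. In the true run, trimming thus succeeds with probability at least $(1-NR\sqrt{\delta})(1-5p_{0}-N\sqrt{\delta})$, which proves the claim.

\st{Step 4: Recovery after a failure.} It is claimed that, from any state, a good state can be reached without advancing time, by disclosing at most $CZ$ words in expectation.

Disclose $k$ words. Let $g_{i}'$ be the new factors and trim at $\pi_{i}=\PP[g_{i}\mid\omega_{1},\ldots,\omega_{k}]$. Let $\mathcal{C}$ be the cards of $\cT_{i}$ at addresses shorter than $k$. For an address $w$ of length $k$, put
\[
A_{w}=\PP[g_{i}\mid\mathcal{C},\text{ the subdeck at }w]-\PP[g_{i}\mid\mathcal{C}].
\]
Under $\PP$, these subdecks are independent of one another and of $(\mathcal{C},\omega_{1},\ldots,\omega_{k})$. Bessel's inequality gives $\sum_{w}\PP[A_{w}^{2}\mid\mathcal{C}]\leq1$. By (F1), given $\mathcal{C}$, the true address takes each value with probability at most $M^{-k}$. Moreover, $g_{i}'-\pi_{i}$ is the conditional mean of $A_{w}$ at the true address, given the $k$ words and the true subdeck. Hence,
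\[
\PP\big[(g_{i}'-\pi_{i})^{2}\big]\leq M^{-k}.
\]

Write $Q_{i}=|g_{i}'-\pi_{i}|$ and $\bar{Q}_{i}=\PP[Q_{i}\mid\omega_{1},\ldots,\omega_{k}]$. The state has density at most $g_{i}/\mu\leq1/\mu$. Under it, $Q_{i}$ and $\bar{Q}_{i}$ therefore have means at most $M^{-k/2}/\mu$, and $\pi_{i}<\mu/(8N)$ has probability at most $1/(8N)$. Agent $i$ fails its test with probability at most $Q_{i}/\pi_{i}$, and the trimmed mass is at least $1-\sum_{i}\bar{Q}_{i}/\pi_{i}$. So trimming fails with probability at most
\[
\tfrac18+24N^{2}M^{-k/2}/\mu^{2}
\]
which is at most $1/2$ for some $k\leq CZ$.

Repeat such attempts until one succeeds. Let $z_{j}$ be the expected value of $Z$ at the start of attempt $j=0,1,\ldots$, counted as zero if that attempt is not made. By \eqref{eq:size} with $L=N$, one has $z_{j+1}\leq z_{j}/2+N2^{-j}$. Thus $\sum_{j}z_{j}\leq2Z+4N$, which proves the claim.

\st{Step 5: Conclusion.} A \emph{round} consists of Step~3, followed by Step~4 if trimming fails. It covers $R$ time steps and ends in a good state. It discloses one word, plus extra words whose expected number, by \eqref{eq:size} with $L=NRB+N$, is at most
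\[
CM^{-5/24}\big(M^{1/6}+\ln M\big).
\]
This tends to zero as $M\to\infty$.

After $J=\lfloor n/R\rfloor+1$ rounds, all messages up to time $n$ have been disclosed. By Markov's inequality, for large $M$, fewer than $(1+\varepsilon)J$ words have been disclosed with probability at least $3/4$. In that case, the first undisclosed word is among the first $k(n)$. An agent's guess of it depends only on the disclosures, its deck, and private randomness. By (F1), and since the state has density at most two, that guess is correct with probability at most $2/M$. As $1/4+2N/M\leq1/2$ for large $M$, the lemma follows.\hfill$\square$

\subsection*{SM-5: Proof of Part (B) of Theorem~2}

The game is now realised as a filtering problem. The evolution noise writes random words into the state, the dynamics magnify them, and each sensor reports them in a form scrambled by its own deck. The construction requires only that each block has dimension at least $m=\lfloor d/N\rfloor$.

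\st{Step 1: Parameters.} Choose $q$ with $\lambda<aq<\lambda_{*}$. Then $1/a<q<1$ and $\varrho:=\p{\Gam(1/q)}>1$. Let $\cS'$ index an irreducible principal submatrix with spectral radius $\varrho$. Let $\boldsymbol{\chi}>0$ be its Perron vector, scaled so that $\sum_{i}\chi_{i}=1-q^{2}$. Give node $(i,t)$ the weight $b_{i,t}=\sqrt{\chi_{i}}q^{t}$. The squared weights sum to at most one, and for $t\geq N$,
\begin{equation}
\sum_{j\in\cS'}\gamma_{i,j}^{2}\,b_{j,t-\ell_{j,i}}^{2}=\varrho\,b_{i,t}^{2}.
\label{eq:perron}
\end{equation}
Blocks outside $\cS'$ play no role. There, $\f$ is set to zero, $\h_{i}(\x)=\x^{i}$, and $\U_{i}(\z,\y)=\y$.

Choose $a_{1}\in(\lambda/q,a)$ and a small $\varepsilon>0$ with $(1-\varepsilon)a_{1}q^{1+\varepsilon}>\lambda$. Below, the constants in $O(\varepsilon)$ depend only on $N$. Let $b$ be the least node weight and put $\theta=\varepsilon b$. Since $\theta^{1/R}\to q$, one can fix $R$ so large that
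\begin{equation}
a_{1}\theta<1\qquad\text{and}\qquad(1-\varepsilon)\,a_{1}\,\theta^{(1+\varepsilon)/R}>\lambda.
\label{eq:choice}
\end{equation}

Let $m'=\lfloor m/(3(R+N+1))\rfloor$, and let $M$ be the largest power of two not exceeding $\exp(\varepsilon^{2}m'/16)$. Two independent random sign vectors in $\mathbb{R}^{m'}$, scaled to unit length, have an inner product of modulus above $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^{2}m'/8)$. By the union bound, there are unit vectors $\mathbf{u}(l)$, $l\in\mathbb{Z}_{M}$, whose pairwise squared distances lie in $[2-\varepsilon,2+\varepsilon]$. For small $c$ and large $d$, every $B\leq e^{cd}$ is covered by \textit{Lemma}~2.

\st{Step 2: Embedding.} Draw independent uniform decks $\tilde{\cT}_{i}$, $i\in\cS'$. For any sequence of words and any arc $e$ of agent $i$, define the \emph{offsets}
\[
s_{k}(e)=\omega_{k}(\text{head of }e)-\mathrm{P}_{e}\big(\omega_{k}(\text{tail of }e)\big)\in\mathbb{Z}_{M}
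\]
with $\mathrm{P}_{e}$ taken from the card of $\tilde{\cT}_{i}$ at address $(\omega_{1}^{i},\ldots,\omega_{k-1}^{i})$. Words and offsets are embedded as
\[
W_{i}(\omega)=\big(b_{i,t}\,\mathbf{u}(\omega(i,t))\big)_{0\leq t\leq R+N},\qquad V_{i}(s)=\big(b_{\text{head of }e}\,\mathbf{u}(s(e))\big)_{e\text{ owned by }i}.
\]
Let $k_{n}$ be the largest $k$ with $a_{1}^{n}\theta^{k}\geq1$. Then $k_{0}=k_{1}=0$ and $k_{n+1}\leq k_{n}+1$. For a large constant $\Lambda$, put
\[
X_{i,n}=a_{1}^{n}\Big(\Lambda,\ \sum_{k=1}^{k_{n}}\theta^{k}W_{i}(\omega_{k})\Big),\qquad\Psi_{i,n}=a_{1}^{n}\Big(\Lambda,\ \sum_{k=1}^{k_{n}}\theta^{k}V_{i}(s_{k})\Big).
\]
The first coordinate serves as a clock. In each block of $\cS'$, reserve $(R+N+1)\log_{2}M$ \emph{sign coordinates}, so that the signs in all these blocks encode one word. The other coordinates of these blocks are called \emph{main}. They hold $X_{i,n}$, padded with zeros. The vectors $X_{n}=(X_{i,n})_{i\in\cS'}$ are the \emph{nominal points}.

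\st{Step 3: Lipschitz estimates.} Consider two pairs, each made of a time and a word sequence, with distinct nominal points. Write $\Delta$ for differences between the two, and $X^{+}$ for the nominal point one step later. It is claimed that
\begin{align}
\|\Delta X^{+}\|&\leq(1+O(\varepsilon))\,a_{1}\|\Delta X\|\label{eq:L1}\\
\|\Delta\Psi_{i}\|&\leq K_{1}\|\Delta X\|\label{eq:L2}\\
\|\Delta X_{i}\|^{2}&\leq(1+O(\varepsilon))\Big(\varrho^{-1}\sum_{j\in\cS'}\gamma_{i,j}^{2}\|\Delta X_{j}\|^{2}+\|\Delta\Psi_{i}\|^{2}\Big)\label{eq:L3}
\end{align}
where $K_{1}$ depends only on the graph, $a$, and the $\gamma_{i,j}$.

If the times are $n>n'$, each clock differs by at least $\Lambda(1-1/a_{1})a_{1}^{n}$, while the remaining parts differ by at most $2\sqrt{N}a_{1}^{n}$. All three bounds then hold for large $\Lambda$.

Now let the times be equal. Each difference has the form $a_{1}^{n}\sum_{k}\theta^{k}\Delta_{k}$, where $\|\Delta_{k}\|$ is either zero or in $[b,2\sqrt{N}]$. Since $\theta=\varepsilon b$, the first nonzero term dominates, and
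\begin{equation}
\Big\|\sum_{k}\theta^{k}\Delta_{k}\Big\|=(1+O(\varepsilon))\max_{k}\theta^{k}\|\Delta_{k}\|.
\label{eq:dominate}
\end{equation}
Appending a word does not change a nonzero maximum, which proves \eqref{eq:L1}.

For \eqref{eq:L2}, let $k$ be the first index at which the words differ. Earlier offsets agree. At index $k$ the cards agree, so an offset can differ only if a letter at an end of its arc differs. Each non-dummy node meets at most $N$ arcs of agent $i$, and the squared weight of a head is at most $\max\chi/\min\chi$ times that of a non-dummy tail. Thus, $\|\Delta V_{i}\|^{2}\leq3N(\max\chi/\min\chi)\sum_{j}\|\Delta W_{j}\|^{2}$ at index $k$, and later indices contribute $O(\varepsilon)\|\Delta X\|$. By continuity of Perron vectors, $\max\chi/\min\chi$ is bounded over $q\in[1/a,1]$. This proves \eqref{eq:L2}.

For \eqref{eq:L3}, assume that $\Delta X_{i}\neq0$, and let $k$ be the first index at which $\omega^{i}_{k}$ differs. Agent $i$ has the same card at index $k$ in both sequences. If the letter at $(i,t)$ differs, then either an offset on an arc into $(i,t)$ differs, or $t\geq N$ and the letters at \emph{all} tails of these arcs differ. In the second case, \eqref{eq:perron} applies. Summing over the disjoint stars gives, at index $k$,
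\[
\|\Delta W_{i}\|^{2}\leq\frac{2+\varepsilon}{2-\varepsilon}\Big(\varrho^{-1}\sum_{j\in\cS'}\gamma_{i,j}^{2}\|\Delta W_{j}\|^{2}+\|\Delta V_{i}\|^{2}\Big)
\]
and \eqref{eq:dominate} turns this into \eqref{eq:L3}.

\st{Step 4: The maps.} Suppose that an $L_{0}$-Lipschitz map between Euclidean spaces is defined on a union of pieces, is constant on each, and the distances between pieces are bounded below. For any $L>L_{0}$, extend it as a constant to a small neighbourhood of each piece, apply Kirszbraun's theorem, and convolve with a smooth bump of half that radius. The result is $L$-Lipschitz, has bounded derivatives of all positive orders, and takes the prescribed values within a fixed distance of each piece.

By \eqref{eq:dominate}, the pieces in the following three applications are separated by a distance that does not depend on the decks. Take $\varepsilon$ small enough for the stated constants.
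\begin{itemize}
\item \emph{Dynamics.} A piece consists of a nominal point $X_{n}$ together with all sign coordinates of given signs and modulus at least $1/\theta$. It is mapped to $X_{n+1}$, with zero sign coordinates. If $k_{n+1}>k_{n}$, the new word is the one that the signs encode. Two pieces with the same nominal point are at least $2/\theta$ apart, and their images are at most $2/\theta$ apart. With \eqref{eq:L1}, this gives an $a$-Lipschitz extension $\f$.
\item \emph{Offsets.} By \eqref{eq:L2}, the map $X_{n}\mapsto\Psi_{i,n}$ has a $2K_{1}$-Lipschitz extension $\psi_{i}$, which depends only on main coordinates.
\item \emph{Decoder.} By \eqref{eq:L3}, $X_{i,n}$ is a function of $\Psi_{i,n}$ and of the $X_{j,n}$ with $\gamma_{i,j}>0$. Its Lipschitz constant is below one for the Euclidean norm $(\sum_{j}\gamma_{i,j}^{2}\|X_{j}\|^{2}+4\|\Psi_{i}\|^{2})^{1/2}$. Let $\alpha_{i}$ be a $1$-Lipschitz extension, which ignores sign coordinates and returns zero in them.
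\end{itemize}
The extensions can be made measurable in the decks, by extending point by point along a countable dense set and always taking the admissible value of least norm. Define
\[
\h_{i}(\x)=\Big(\psi_{i}(\x),\ \x^{i}-\alpha_{i}\big(\x,\psi_{i}(\x)\big)\Big),\qquad\U_{i}\big(\z,(\y',\y'')\big)=\y''+\alpha_{i}(\z,\y').
\]
For all $\x$, $\z$, and $\w=(\w',\w'')$,
\[
\U_{i}(\z,\h_{i}(\x)+\w)-\x^{i}=\w''+\alpha_{i}(\z,\psi_{i}(\x)+\w')-\alpha_{i}(\x,\psi_{i}(\x)).
\]
Hence \eqref{eq:local} holds with $K=3$. The Lipschitz constant of $\h_{i}$ is bounded in terms of $K_{1}$ and the $\gamma_{i,j}$, which fixes $K_{0}\geq3$. Note that $\f$ does not depend on the decks, while $\h_{i}$ and $\U_{i}$ depend only on $\tilde{\cT}_{i}$.

\st{Step 5: The noise.} Let $\x_{0}$ be $X_{0}$, with all sign coordinates equal to $1/\theta$. Let $\vv_{n}$ have independent Gaussian coordinates, with large variance in the sign coordinates and small positive variance elsewhere. Call $\vv_{n}$ \emph{tame} if its sign coordinates have modulus at least $1/\theta$ and its main part is within the radii of constancy in Step~4. The variances can be chosen so that this has probability at least $1-\varepsilon/2$. As long as the noise has been tame, $\x_{n}=X_{n}+\vv_{n-1}$ and $\h_{i}(\x_{n})=(\Psi_{i,n},\vv_{n-1}^{i})$ for $n\geq1$.

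Fix any positive definite observation noise covariances allowed by \textit{Assumption}~1. Now multiply $\x_{0}$ and $\vv_{n}$ by a small $\varsigma>0$, and replace each map $\phi$ above by $\varsigma\phi(\cdot/\varsigma)$. Lipschitz constants are unchanged, so the system is a smooth Gaussian member of the class for small $\varsigma$. With $\vv_{n}$ still denoting the unscaled noise, the observations along a tame run are
\[
\y_{i,n}=(\varsigma\Psi_{i,n},\mathbf{0})+\mathbf{o}_{i,n},\qquad\mathbf{o}_{i,n}=(\mathbf{0},\varsigma\vv_{n-1}^{i})+\w_{i,n}.
\]
Let $\mathbf{o}_{n}$ collect these terms and the observations of the agents outside $\cS'$.

Given that $\vv_{n-1}$ is tame and has prescribed signs, the law of $\mathbf{o}_{n}$ tends in total variation to that of $\w_{n}$ as $\varsigma\to0$. There are finitely many sign patterns, all equally likely. For small $\varsigma$, the pointwise minimum of the conditional densities thus has integral at least $1-\varepsilon/2$. After adding auxiliary coins to the probability space, there are consequently independent events $\mathcal{G}_{1},\mathcal{G}_{2},\ldots$, each of probability at least $1-\varepsilon$, with the following property. Given $\mathcal{G}_{n}$, the noise $\vv_{n-1}$ is tame, and its signs are uniform and independent of $\mathbf{o}_{n}$.

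\st{Step 6: Reduction to the game.} Consider the process in which the noise of every step is conditioned on its event $\mathcal{G}_{n}$. The words are then independent and uniform, and independent of the decks and of all $\mathbf{o}_{n}$. Form $\cT_{i}$ from $\tilde{\cT}_{i}$ by adding $s_{k}(e)$ to the permutation $\mathrm{P}_{e}$ on every card whose address has length $k-1$.

Given the words, the offsets are independent and uniform. Given the words and offsets, the cards of the $\cT_{i}$ are independent and uniform, except that those at the true addresses are conditioned to fit. So the words and the decks $\cT_{i}$ have law $\PP$ and are independent of the offsets. Treat the offsets, the $\mathbf{o}_{n}$, and $\w_{0}$ as shared coins. From these and $\cT_{i}$, agent $i$ can reconstruct its model and all its observations. Any filtering protocol is therefore a protocol for the game.

Let each agent guess the words of the scaled nominal point of time $n$ that is nearest to its estimate. By \eqref{eq:choice}, $a_{1}^{n}\theta^{k(n)}\to\infty$, so $k(n)\leq k_{n}$ for large $n$. By \eqref{eq:dominate}, nominal points that differ within their first $k(n)$ words are at least $\frac12ba_{1}^{n}\theta^{k(n)}$ apart. Since the main part of tame noise is bounded, for large $n$ a wrong guess implies
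\[
\|\boldsymbol{\epsilon}_{i,n}\|\geq r_{n}:=\tfrac15\,\varsigma\,b\,a_{1}^{n}\,\theta^{k(n)}.
\]

Let $p_{n}$ be the probability, given the decks $\tilde{\cT}_{i}$, that this holds for all agents. By \textit{Lemma}~2, $\E{p_{n}}\geq1/2$ for large $n$. The reverse Fatou lemma then provides one fixed choice of decks with $\limsup_{n}p_{n}\geq1/2$. For the system built from these decks, under the original Gaussian noise, restriction to $\mathcal{G}_{1}\cap\cdots\cap\mathcal{G}_{n}$ gives
\[
\E{\min_{i\in\mathcal{N}}\|\boldsymbol{\epsilon}_{i,n}\|^{2}}\geq(1-\varepsilon)^{n}\,p_{n}\,r_{n}^{2}.
\]
By \eqref{eq:choice}, $\lambda^{-2n}(1-\varepsilon)^{n}r_{n}^{2}\to\infty$, which proves (B). Neither $\x_{0}$ nor the covariances depend on the decks, so they may be disclosed to the agents.\hfill$\square$

\subsection*{SM-6: Proof of Part (B) of Theorem~1}

Take a cycle $i_{1},\ldots,i_{P}$ that attains \eqref{eq:D}. Divide the state into $P$ blocks, each of dimension at least $\lfloor d/N\rfloor$, and give the other agents of $\cS$ the zero sensor and zero gain. Let $\gamma_{i,j}=\rho/a$ if $i$ follows $j$ on the cycle, and $\gamma_{i,j}=0$ otherwise. Then
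\[
\p{\Gam(a/\lambda)}=(\rho/a)^{2}(a/\lambda)^{2D}
\]
which equals one at $\lambda=\rho^{1/D}a^{1-1/D}$. It remains to check that the systems of SM-5, built for these $\gamma_{i,j}$, satisfy \textit{Assumption}~2.

Let the correction of agent $i$ at the point $\z$ be $\U_{i}(\z,\y)-\z^{i}$, placed in block $i$. Setting $\x=\z$ in \eqref{eq:local} shows that its norm is at most $3\|\y-\h_{i}(\z)\|$. It can therefore be written as $\mathbf{G}_{i}(\y-\h_{i}(\z))$, with a matrix $\mathbf{G}_{i}$ of rank at most one and norm at most three that agent $i$ computes from its own model. Summing the squares of \eqref{eq:local} around the cycle, and using Minkowski's inequality, shows that \eqref{eq:central} obeys
\begin{align*}
\|\x_{n}-\z_{n}\|&\leq\frac{\rho}{a}\|\x_{n}-\f(\z_{n-1})\|+3\|\w_{n}\|+\|\boldsymbol{\xi}_{n}\|\\
&\leq\rho\|\x_{n-1}-\z_{n-1}\|+\|\vv_{n-1}\|+3\|\w_{n}\|+\|\boldsymbol{\xi}_{n}\|.
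\end{align*}
This implies \eqref{eq:iss} for $K\geq3$, and (B) follows from SM-5.\hfill$\square$

\end{document}
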